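# Unfolding correlations and interactions in the Spektor-Lord-Willis problem via the wave operator

Claude

*Autonomous unpublished manuscript*

**Abstract:** We drop the assumptions of Poisson centres and independent radii from the Spektor-Lord-Willis problem and ask what the lengths and positions of chords reveal about a stationary isotropic system of balls with bounded radii. When second moments are finite, the joint distribution of the radii and the distance of a pair of balls is recovered by an explicit differential operator. In squared variables, this is the wave operator. More generally, $q$-dimensional sections determine the locally finite moment measures of order at most $q+1$, and in general no higher ones.

For radii bounded away from zero and bounded product densities, an $m$-smooth pair correlation function is estimated with squared error $n^{-2m/(2m+3)}$ from probes of total length $n$. For Gibbs systems with a smooth finite-range pair potential, either nonnegative or combined with a hard core, the activity and the potential are estimated at the rate $n^{-2m/(2m+7)}$, $m\ge4$. Without a hard core, the rate improves to $n^{-2m/(2m+3)}$, $m\ge2$, if the potential depends on distance only. These bounds hold for independent short probes with no mixing or smallness condition, and for one long probe under integrable decay of correlations. Matching lower bounds are proved for the classes that allow overlaps.

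**MSC 2020 subject classifications:** Primary 62G05, 62M30, 60D05; secondary 45Q05, 60G55.

**Keywords and phrases:** Spektor-Lord-Willis problem, second-order stereology, wave operator, identifiability, Gibbs point process, minimax risk.

## 1. Introduction

A straight probe driven through an opaque material containing balls records a sequence of chords. Spektor [22] and Lord and Willis [17] used the chord lengths to recover the distribution of the radii and the number of balls per unit volume. Minimax theory for this problem (the SLW problem) has been developed for Poisson centres with independent radii [5, 3]. Ćmiel, Szkutnik and Wojdyła [3] exploited the fact that, once the radii are squared, unfolding is a single differentiation. They obtained a kernel estimator with the minimax rate $n^{-2m/(2m+3)}$, together with confidence bands.

The Poisson assumption settles in advance how the balls are arranged. Real particles exclude, attract or repel each other, and the sizes of neighbours are dependent. The arrangement may be the main object of interest, as with the spacing of air voids in concrete. Since the probe also records where the chords lie, we ask how much of the three-dimensional law of the medium can be unfolded from it.

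Our starting point is a two-ball counterpart of the differentiation in [3]. Write the product density $F$ of pairs of balls as a function of the two squared radii and the squared distance between the centres. Write the product density $G$ of pairs of chords as a function of the two squared half-lengths and the squared distance between the midpoints. For a stationary isotropic medium with bounded radii,

$$
F=\pi^{-2}\,\square G,\qquad \square=\partial_1\partial_2+\partial_2\partial_3+\partial_3\partial_1 . \tag{1}
$$

The quadratic form of $\square$ has signature $(1,2)$, so $\square$ is a wave operator. No independence is needed in (1).

The closest earlier work is that of Hanisch and Stoyan [12] and Hanisch [11], reviewed in [2, Ch. 10]. They derived integral equations linking the pair correlation of the centres to that of the section profiles, and used them for estimation in models with independently assigned radii. An analytical solution for planar sections was given in [16]. Heinrich [13] treated dependent centres as a nuisance when estimating the law of independent radii. Second-order stereology as in [15] concerns volume and surface measures, which a section meets, whereas it almost surely misses every centre. The recovery of a pair potential from *three-dimensional* correlations is the inverse Henderson problem [14, 8, 6], with recent progress in [9, 7]. I know of no earlier result on the exact order of correlations that a section determines, or on minimax rates for unfolding correlations or interactions from chords.

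Section 2 proves the inversion formula. Section 3 shows that $q$-dimensional sections determine exactly the first $q+1$ orders: lines determine pairs, and planes determine triples. In Section 4, for radii bounded away from zero and under Assumption 1 there, we estimate a smooth pair correlation function at the rate that [3] attains for the radius intensity. We also estimate the whole specification of a smooth finite-range pairwise Gibbs medium, including one of hard balls. Section 5 proves that the rates are minimax for the classes that allow overlaps. For the hard-ball model only the upper bound is proved. Section 6 contains conclusions, and two auxiliary facts on Gibbs processes are proved in the appendices.

## 2. The inversion formula

A ball is a pair $b=(x,A)$, with centre $x\in\mathbb R^3$ and *squared* radius $A\in(0,1]$. A *medium* is a point process $X$ of balls whose law is invariant under translations and rotations. It is *of order $k$* if the number of centres in a unit cube has a finite $k$th moment.

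Take the first coordinate axis as the probe and write $x=(t,y)\in\mathbb R\times\mathbb R^2$. If $a=A-|y|^2>0$, the ball produces the chord $c=(t,a)$, with midpoint $t$ and squared half-length $a$. As in [3], chords of overlapping balls are recorded separately. Define

$$
\begin{aligned}
\mu_1(\alpha)&=\mathbb E\sum_i \mathbb 1\{x_i\in[0,1]^3\}\,\alpha(A_i),\\
\mu_2(\varphi)&=\mathbb E\sum_{i\ne j}\mathbb 1\{x_i\in[0,1]^3\}\,\varphi(A_i,A_j,|x_i-x_j|).
\end{aligned}
$$

Define $\nu_1,\nu_2$ in the same way from the chords, with $t_i\in[0,1]$.

A *test function* is a compactly supported $C^1$ function on $(0,\infty)^2\times\mathbb R$ with continuous mixed second derivatives. For a test function $\varphi(a,a',t)$, put

$$
\mathcal D\varphi=\frac1\pi\Big[2t\,\partial_1\partial_2+\partial_3(\partial_1+\partial_2)\Big](t\varphi). \tag{2}
$$

**Theorem 1.** *For every medium of order two, every $\alpha\in C_c^1(0,\infty)$ and every test function $\varphi$,*

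$$
\mu_1(\alpha)=\pi^{-1}\nu_1(\alpha'),\qquad \mu_2(\varphi)=\nu_2(\mathcal D\varphi).
$$

*Proof.* The first identity is the classical one, and follows from $\int_{\mathbb R^2}\alpha'(A-|y|^2)\,dy=\pi\alpha(A)$.

By stationarity, the second factorial moment measure is the product of Lebesgue measure in $x_1$ and a measure in $(A_1,A_2,x_2-x_1)$. By isotropy, the direction of $x_2-x_1$ is uniform, so the absolute cosine $v$ of its angle with the probe is uniform on $[0,1]$. Hence $\nu_2(\psi)=\mu_2(\mathcal T\psi)$ for $\psi\in C_c((0,\infty)^2\times\mathbb R)$, where

$$
\mathcal T\psi(A,A',s)=\int_0^1\!\int_{\mathbb R^2}\psi\big(A-|y|^2,\ A'-|y+w_v|^2,\ sv\big)\,dy\,dv
$$

and $|w_v|^2=s^2(1-v^2)$. It remains to show that $\mathcal T\mathcal D\varphi=\varphi$.

First let $\varphi=e^{\zeta_1a+\zeta_2a'}u(t)$ with $\operatorname{Re}\zeta_1=\operatorname{Re}\zeta_2=1$, and put $\omega=\zeta_1\zeta_2/(\zeta_1+\zeta_2)$. Then

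$$
\mathcal D\varphi=\frac{\zeta_1+\zeta_2}{\pi}\,e^{\zeta_1a+\zeta_2a'}\big[2\omega t^2u+(tu)'\big]
$$

and

$$
\int_{\mathbb R^2} e^{-\zeta_1|y|^2-\zeta_2|y+w|^2}dy=\frac{\pi e^{-\omega|w|^2}}{\zeta_1+\zeta_2}.
$$

Consequently,

$$
\mathcal T\mathcal D\varphi=e^{\zeta_1A+\zeta_2A'}\int_0^1\frac{d}{dv}\Big[v\,u(sv)\,e^{-\omega s^2(1-v^2)}\Big]dv=\varphi(A,A',s).
$$

Fourier inversion of $e^{-a-a'}\varphi$ in $(a,a')$ represents any smooth test function as an integral of such exponentials with rapidly decreasing coefficients. Fubini's theorem gives the identity for these functions, and mollification extends it to all test functions. □

The next lemma is Gårding's Riesz-integral identity [10], written in the coordinates that we need. For vectors $y_1,\dots,y_k$ in a Euclidean space, let

$$
\gamma(y)=\big((|y_i|^2)_i,\ (|y_i-y_l|^2)_{i<l}\big)\in\mathbb R^{k(k+1)/2}.
$$

Let $\mathcal P_k(\zeta)$ be the determinant of the quadratic form $y\mapsto\zeta\cdot\gamma(y)$ on $\mathbb R^k$, and put $\square_k=\mathcal P_k(\partial)$. Then $\square_2=\square$.

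**Lemma 1.** *For $v\in C_c^\infty(\mathbb R^{k(k+1)/2})$ and every integer $j\ge1$,*

$$
\int_{(\mathbb R^{2j})^k}(\square_k^{\,j}v)(Z-\gamma(y))\,dy=\pi^{jk}v(Z).
$$

*For $k=2$, the same holds with $Z+\gamma(y)$.*

*Proof.* Represent $v$ by Fourier inversion as an integral of exponentials $e^{\zeta\cdot Z}$ with $\operatorname{Re}\zeta=(1,\dots,1)$. The operator multiplies each of them by $\mathcal P_k(\zeta)^j$, while the Gaussian integral of $e^{-\zeta\cdot\gamma(y)}$ equals $\pi^{jk}\mathcal P_k(\zeta)^{-j}$. The last assertion follows because $\mathcal P_2$ is even. □

When $F$ exists, $G(z)=\int_{(\mathbb R^2)^2}F(z+\gamma(y))\,dy$. Lemma 1 therefore gives (1) in the sense of distributions on $(0,\infty)^3$.

## 3. The orders determined by a section

In this section the medium lies in $\mathbb R^d$ and is cut by $\mathbb R^q\times\{0\}$, where $1\le q<d$. We observe the centres and radii of the resulting $q$-dimensional balls. The SLW problem is the case $(d,q)=(3,1)$, and Wicksell's problem is the case $(3,2)$.

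**Theorem 2.**

*(i) Let $k\le q+1$. Among media of order $k$, the $k$th factorial moment measure of the section determines that of the medium.*

*(ii) For every Poisson medium of finite positive intensity, there is a medium of all orders, with finite range of dependence, whose sections have exactly the same law. Its factorial moment measures differ from the Poisson ones at every order $k\ge q+2$. The probability that a given sufficiently large ball meets no particle also differs.*

*Proof of (i).* Put $e=d-q$ and $x_i=(t_i,y_i)\in\mathbb R^q\times\mathbb R^e$. Describe $k$ balls by $Z=((A_i),(|x_i-x_l|^2))$. The corresponding vector for their sections is $z=Z-\gamma(y)$. Define measures $\mu_k,\nu_k$ of these vectors as in Section 2. Since $k\le d$, the vector $Z$ fixes the tuple up to a proper motion, so it suffices to recover $\mu_k$.

As before, $\nu_k(\psi)=\mu_k(\mathcal T\psi)$ when $\psi$ vanishes unless all $a_i>0$. Now $\mathcal T\psi(Z)$ is the integral of $\psi(Z-\gamma(y))$ over a uniform rotation of the tuple and over $y_1\in\mathbb R^e$.

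*Affinely independent centres.* Let $\Omega$ be the open set on which all $A_i>0$ and the Gram matrix of the vectors $x_i-x_1$, $i\ge2$, is positive definite. Let $V^2$ be the determinant of that matrix, with $V=1$ if $k=1$. The values of $\gamma$, in all dimensions, form a closed convex cone $\mathcal C$, and $\Omega+\mathcal C\subset\Omega$.

For $r\ge k-1$, the image of Lebesgue measure on $(\mathbb R^r)^{k-1}$ under the Gram map has density proportional to $V^{r-k}$. This is the Wishart Jacobian [19, Ch. 2].

Let $\psi$ be continuous with closed support contained in $\Omega$, and let $F\in C_c(\Omega)$. Fix $t_1=0$ and integrate $F(Z)\psi(z)$ over all remaining coordinates of the balls, once in the variables $(A_i,x_i-x_1,y_1)$ and once in the variables $(a_i,t_i,y_i)$. This gives

$$
\int F\,(\mathcal T\psi)\,V^{d-k}\,dZ=c_*\iint F(z+\gamma(y))\,\psi(z)V(z)^{q-k}\,dy\,dz,
$$

with $c_*=c_*(d,q,k)>0$. By continuity, for every $Z\in\Omega$,

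$$
\mathcal T\psi(Z)=c_*V(Z)^{k-d}\int_{(\mathbb R^e)^k}(V^{q-k}\psi)(Z-\gamma(y))\,dy. \tag{3}
$$

Given $\varphi\in C_c^\infty(\Omega)$, choose

$$
\psi(z)=\frac{V(z)^{k-q}}{c_*\pi^{ek}}\int_{(\mathbb R^e)^k}\square_k^{\,e}(V^{d-k}\varphi)(z-\gamma(y'))\,dy'. \tag{4}
$$

This function is smooth and supported in $\operatorname{supp}\varphi+\mathcal C\subset\Omega$. The part of that set where all $a_i\le1$ is compact, so $\psi$ is $\nu_k$-integrable.

Since $\gamma(y)+\gamma(y')=\gamma((y,y'))$, formula (3) and Lemma 1 give $\mathcal T\psi=\varphi$ on $\Omega$. Affinely dependent centres have affinely dependent projections, so $\mathcal T\psi=0$ for them. Thus $\mu_k(\varphi)=\nu_k(\psi)$.

*Affinely dependent centres.* Classify tuples by the lexicographically first index set $J$ that gives an affine basis of the centres. For $i\notin J$, write $x_i=\sum_{j\in J}\beta_{ij}x_j$ with $\sum_j\beta_{ij}=1$. The affine hull has dimension at most $q$. For almost every rotation the projection is therefore injective on it, and preserves $J$ and $\beta$. We have

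$$
\Big|\sum_j\beta_{ij}y_j\Big|^2=\sum_j\beta_{ij}|y_j|^2-\sum_{j<l}\beta_{ij}\beta_{il}|y_j-y_l|^2 . \tag{5}
$$

Hence sectioning also preserves the numbers

$$
\iota_i=A_i-\sum_j\beta_{ij}A_j+\sum_{j<l}\beta_{ij}\beta_{il}|x_j-x_l|^2,\qquad i\notin J .
$$

Use $(\beta,\iota,Z_J)$ as coordinates on this class, where $Z_J$ describes the balls indexed by $J$. By (5), the open conditions $A_i>0$, $i\notin J$, persist when a value of $\gamma$ is added to $Z_J$.

For smooth $\varphi$ with compact support in these coordinates, apply (4) to the $|J|$ basis balls, with $(\beta,\iota)$ as parameters. Put $\psi=0$ on the other classes. Then $\psi$ vanishes unless all $k$ balls are hit, and $\mathcal T\psi$ equals $\varphi$ on the given class and zero on the others. This recovers $\mu_k$ on every class.

*Proof of (ii).* We use a geometric version of Bernstein's example of pairwise independence. Take a regular simplex with $q+2$ vertices, so large that the balls of radius $2$ about the vertices are disjoint and no $q$-flat meets them all. Let $S_1,\dots,S_{q+2}$ be the unit balls about the vertices. Place disjoint, independently and uniformly rotated copies of this figure at the points of a Matérn hard-core process.

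Given the copies, modify the Poisson law independently in each copy by the density

$$
1+\prod_{i=1}^{q+2}\big(\mathbb 1\{S_i\text{ contains no centre}\}-p_0\big),
$$

where $p_0\in(0,1)$ is the Poisson probability that $S_i$ contains no centre. The result is a medium of all orders with finite range of dependence.

In each copy, a given flat is out of reach of all balls centred in some $S_i$. Integrating those balls out removes the product, so the section has the original law.

By the Mecke formula, the density of the new $k$th factorial moment measure with respect to the old one is $\mathbb E[1+(-p_0)^{q+2}]^{\mathcal N}$. Here $\mathcal N$ counts the copies in which every $S_i$ contains one of the $k$ given centres. For $k\ge q+2$, this density differs from one on a set of positive measure.

Finally, condition the Poisson medium on no particle meeting a ball $B$. The factors in each product remain independent. Each has a nonnegative mean, equal to $1-p_0$ if $S_i\subset B$. The modification therefore strictly increases the probability of this event once $B$ contains a copy with positive probability. □

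## 4. The estimators

We return to lines in $\mathbb R^3$. Fix $R>2$ and $I=[a_0,1]$, where $0<a_0<1$. We observe $N$ independent probes of length $\ell\ge2R+2$, each recording the chords with midpoints in $[0,\ell]$. The size of the experiment is $n=N\ell$. This covers both many short probes and a single long one.

Let $\rho_k$ denote the product densities of the medium with respect to $db=dx\,dA$. Let $w(s)$ be the essential supremum of

$$
|\rho_{2k}(B,B')-\rho_k(B)\rho_k(B')|
$$

over $k\in\{1,2\}$ and $k$-tuples $B,B'$ whose sets of centres are at distance at least $s$.

**Assumption 1.** *For constants $\xi\ge1$ and $M>0$:*

*(a) the squared radii lie in $I$, and $\rho_k\le\xi^k$ for $k\le4$;*

*(b) $\int_0^\ell w(s)\,ds\le M$.*

For probes of fixed length, (b) follows from (a) with $M=\xi^4\ell$. Below, the constants in $\lesssim$ and $\asymp$ depend only on the fixed parameters of the classes and estimators, and never on $N$ or $\ell$.

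For $\alpha\in C_c^1(0,\infty)$ and a test function $\varphi$ vanishing for $t\ge R+1$, define

$$
T_1(\alpha)=\frac1{\pi n}\sum_{\text{probes}}\sum_i\alpha'(a_i),\qquad
T_2(\varphi)=\frac1N\sum_{\text{probes}}\sum_{i\ne j}\frac{\mathcal D\varphi(a_i,a_j,|t_i-t_j|)}{\ell-|t_i-t_j|}.
$$

**Lemma 2.** *Under Assumption 1, $T_1(\alpha)$ and $T_2(\varphi)$ are unbiased for $\mu_1(\alpha)$ and $\mu_2(\varphi)$, and*

$$
\operatorname{Var}T_1(\alpha)\lesssim n^{-1}\|\alpha'\|_2^2,\qquad
\operatorname{Var}T_2(\varphi)\lesssim n^{-1}\|\mathcal D\varphi\|_{L^2(t>0)}^2 .
$$

*Proof.* Unbiasedness follows from Theorem 1 and stationarity.

The product densities $g_k$ of the chords are integrals of $\rho_k$ over $|y_i|\le1$, so $g_k\le(\pi\xi)^k$. Likewise, $|g_{2k}-g_k\otimes g_k|\le\pi^{2k}w(s)$ for groups of midpoints at distance at least $s$.

Write the contribution of one probe to $NT_2$ as $\sum_{i\ne j}\Psi(c_i,c_j)$ with $\Psi$ symmetric. Its variance is

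$$
2\int\Psi^2g_2+4\int\Psi(c_1,c_2)\Psi(c_1,c_3)\,g_3+\int\Psi(c_1,c_2)\Psi(c_3,c_4)\,(g_4-g_2\otimes g_2).
$$

Since $\Psi$ has range $R+1$, the first two terms are $\lesssim\|\Psi\|_2^2$ by the Cauchy-Schwarz inequality. In the third, the kernel is bounded by $\pi^4w((|t_1-t_3|-2R-2)_+)$. Its integral over either pair, restricted to that range, is $\lesssim\xi^4+M$. Schur's test bounds this term by $C\|\Psi\|_2^2$ as well.

Finally, $\|\Psi\|_2^2\lesssim\ell^{-1}\|\mathcal D\varphi\|^2_{L^2(t>0)}$, and the probes are independent. The argument for $T_1$ is the same with $k=1$. □

### The pair correlation function

Let $\lambda_2(s)=\iint\rho_2\,dA\,dA'$ be the product density of two centres at distance $s$. Fix $\chi\in C_c^\infty(0,\infty)$ with $\chi=1$ on $I$. The pair correlation function is $\lambda_2/\lambda^2$, where $\lambda$ is the intensity of the centres. Since $T_1(\chi)$ estimates $\lambda$ with variance $O(1/n)$, we concentrate on $\lambda_2$.

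Fix $s_0\in(0,R)$, an integer $m\ge1$ and $L\ge1$. Let $\mathcal M_m$ consist of the media satisfying Assumption 1 for which $\lambda_2\in C^m[s_0/2,R+1]$, with derivatives of orders $0,\dots,m$ bounded there by $L$. For a $C^1$ kernel $K$ of order at least $m$, supported in $[-1,1]$, put $K_h=h^{-1}K(\cdot/h)$ and

$$
\hat\lambda_2(s)=\frac{T_2\big(\chi\otimes\chi\otimes K_h(\cdot-s)\big)}{4\pi s^2}.
$$

**Theorem 3.** *If $h\asymp n^{-1/(2m+3)}$ and $h<\min(1,s_0/2)$, then*

$$
\sup_{\mathcal M_m}\ \mathbb E\int_{s_0}^R(\hat\lambda_2-\lambda_2)^2\,ds\lesssim n^{-2m/(2m+3)} .
$$

*Proof.* By Lemma 2, $\mathbb E\hat\lambda_2(s)=s^{-2}\int K_h(r-s)r^2\lambda_2(r)\,dr$. Taylor's formula bounds the bias by $Ch^m$. The operator (2) differentiates only once in $t$, so the variance is $\lesssim1/(nh^3)$. □

The radii here may depend on each other and on the distances, and their density need not be smooth.

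### The interaction

Let $\theta=(\alpha,\varphi)$, where $\alpha$ is a function on $I$, and $\varphi(A,A',s)$ is symmetric in $A,A'$ and vanishes for $s\ge R$. The energy of a finite configuration is

$$
H_\theta=\sum_i\alpha(A_i)+\sum_{i<j}\varphi(A_i,A_j,|x_i-x_j|).
$$

Thus $e^{-\alpha}$ is the activity and $\varphi$ is the pair potential, also written $\varphi(b,b')$. We consider three models. The last three columns give the order of differentiation, the dimension and the resulting exponent.

| Model | Admissible configurations | Potential | $\beta$ | $D$ | $\kappa=2\beta+D$ |
|---|---|---|---|---|---|
| (I) independent radii | all | $\varphi(s)\ge0$ | 1 | 1 | 3 |
| (S) soft balls | all | $\varphi(A,A',s)\ge0$ | 2 | 3 | 7 |
| (H) hard balls | non-overlapping | $\varphi(A,A',s)$, any sign | 2 | 3 | 7 |

The Poisson model is (I) with $\varphi=0$. Let $U=(a_0,1)^2\times(0,R+1)$, restricted in (H) to $s>\sqrt A+\sqrt{A'}$. Put

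$$
\|\theta\|^2=\int_I\alpha^2+\int_Us^2\varphi^2,\qquad
\|\theta\|_m^2=\|\alpha\|_{H^m(I)}^2+\|\varphi\|_{H^m(U)}^2 .
$$

The weight $s^2$ comes from the volume element of $\mathbb R^3$. For an integer $m>\kappa/2$ and any $L>0$, let $\Theta$ consist of the parameters of the given model with $\|\theta\|_m\le L$. They are uniformly bounded by Sobolev's embedding.

A medium is *Gibbs for $\theta$* if the following holds for every bounded region. Given the balls centred outside it, those centred inside have a density on admissible configurations proportional to $e^{-H_\theta-W}$. Here $W$ is their interaction with the outside, and the reference law is Poisson with intensity $db$. Stationary Gibbs processes exist [4, Theorem 3.2, Remarks 3.1 and 3.7], and averaging over rotations gives a Gibbs medium. It need not be unique.

Adding a ball to an admissible configuration multiplies its weight by at most a constant $\xi\ge1$, uniformly on $\Theta$. In (H) this holds because a ball has boundedly many neighbours within range $R$. The Georgii-Nguyen-Zessin formula, with $\varphi=\infty$ on forbidden pairs, gives

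$$
\rho_k(b_1,\dots,b_k)=e^{-H_\theta(b_1,\dots,b_k)}\,\mathbb E\exp\Big(-\sum_i\sum_{b\in X}\varphi(b_i,b)\Big)\le\xi^k . \tag{6}
$$

Assumption 1(a) is therefore automatic.

For a bounded region $\Lambda$, let $Z_\Lambda(\theta)=\sum_k(k!)^{-1}\int e^{-H_\theta}\,db_1\cdots db_k$, the integrals being over admissible configurations centred in $\Lambda$. Let $Q_{\Lambda,\theta}$ be the corresponding probability law. For a medium with law $P$, let $P_\Lambda$ be its restriction to $\Lambda$ and put $e_P(\theta)=\mu_1(\alpha)+\mu_2(\varphi)/2$. Limits in $\Lambda$ are taken along growing cubes.

**Proposition 1.** *The pressure $p(\theta)=\lim|\Lambda|^{-1}\log Z_\Lambda(\theta)$ exists and is continuous on $\Theta$ under uniform convergence. There is $c>0$ such that, for all $\theta,\theta'\in\Theta$ and every Gibbs medium $P$ for $\theta$,*

$$
\mathcal E(P,\theta'):=\lim\frac{\mathrm{KL}(P_\Lambda\|Q_{\Lambda,\theta'})}{|\Lambda|}
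=p(\theta')-p(\theta)+e_P(\theta'-\theta)\ \ge\ c\|\theta'-\theta\|^2 .
$$

This auxiliary fact is a quantitative form of the entropy argument behind Henderson's theorem [14, 8, 6]. No priority is claimed for it, and a proof is given in Appendix A.

The function $p+e_P$ is the limiting negative log-likelihood per unit volume of the hidden medium, up to a constant. It is also the relative-entropy criterion of [21]. It depends on $P$ only through $\mu_1$ and $\mu_2$, so Theorem 1 allows us to estimate it without bias from chords. The device resembles the corrected likelihood of [20].

To apply $T_1$ and $T_2$, extend $\alpha$ and $\varphi$ linearly to test functions $\bar\alpha$ and $\bar\varphi$, as follows (see [1, Ch. 5] for the extension operators).

- For $\alpha$, use higher-order reflection and a cut-off.
- In (I), take $\bar\varphi=\chi\otimes\chi\otimes\varphi$.
- In (S), use higher-order reflection and cut-offs in $A$ and $A'$. These commute with multiplication by $s$.
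- In (H), use Stein's extension from the Lipschitz domain $U$, and a cut-off that equals one on $I^2\times[0,R]$ and vanishes for $s\ge R+1$. Here $s$ is bounded below on $U$.

Values at $s<0$ play no role, and $m>\kappa/2$ gives the required differentiability. In each case $\bar\varphi=\varphi$ on admissible pairs. By (2) and the Sobolev interpolation inequality,

$$
\|\bar\alpha'\|_2+\|\mathcal D\bar\varphi\|_{L^2(t>0)}
\lesssim\|\alpha\|_{H^\beta(I)}+\|s\varphi\|_{H^\beta(U)}
\lesssim\|\theta\|^{1-\beta/m}\|\theta\|_m^{\beta/m}. \tag{7}
$$

Put $T(\theta)=T_1(\bar\alpha)+T_2(\bar\varphi)/2$, and define

$$
\hat\theta\in\operatorname*{arg\,min}_{\theta'\in\Theta}\ \{p(\theta')+T(\theta')\}.
$$

The set $\Theta$ is compact and metrizable in the weak topology of $\|\cdot\|_m$, and the criterion is continuous in that topology. Hence a measurable minimizer exists.

**Theorem 4.** *In each of the three models, uniformly over $\theta\in\Theta$ and Gibbs media $P$ for $\theta$ that satisfy Assumption 1(b),*

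$$
\mathbb E\|\hat\theta-\theta\|^2+\mathbb E\,\mathcal E(P,\hat\theta)\lesssim n^{-2m/(2m+\kappa)} .
$$

*In particular, for probes of fixed length the bound holds for all Gibbs media with $\theta\in\Theta$.*

*Proof.* Put $\Delta=\hat\theta-\theta$ and $\Xi=e_P-T$. Proposition 1 and the definition of $\hat\theta$ give

$$
c\|\Delta\|^2\le\mathcal E(P,\hat\theta)\le\Xi(\Delta). \tag{8}
$$

Consider the Hilbert space of parameters with norm $\|\cdot\|_m$, without sign constraints. For each sample, $\Xi$ is a bounded linear functional on it. By compactness of the Sobolev embedding, the space has an orthonormal basis $(\theta_j)$ that is also orthogonal for $\|\cdot\|$, with $\tau_j=\|\theta_j\|$ nonincreasing. Approximation by piecewise polynomials gives $\tau_j\lesssim j^{-m/D}$. By Lemma 2 and (7),

$$
\mathbb E\,\Xi(\theta_j)^2\lesssim n^{-1}\tau_j^{2-2\beta/m}.
$$

For $\tau>0$, put $S^2=\sum_j\Xi(\theta_j)^2/(\tau_j^2+\tau^2)$. Since $\|\Delta\|_m\le2L$, the Cauchy-Schwarz inequality gives $|\Xi(\Delta)|\le(\|\Delta\|+2L\tau)S$. Together with (8), this yields

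$$
\mathcal E(P,\hat\theta)\lesssim S^2+\tau^2 .
$$

At most $C(2^i\tau)^{-D/m}$ of the $\tau_j$ lie in $[2^i\tau,2^{i+1}\tau)$. Hence

$$
\mathbb ES^2\lesssim n^{-1}\tau^{-\kappa/m}\sum_{i\in\mathbb Z}\frac{2^{i(2-\kappa/m)}}{1+4^i}\lesssim n^{-1}\tau^{-\kappa/m},
$$

because $0<\kappa/m<2$. The choice $\tau=n^{-m/(2m+\kappa)}$ completes the proof. □

## 5. Lower bounds and minimaxity

**Theorem 5.** *For all sufficiently large $n$, and all $N$ and $\ell\ge2R+2$ with $N\ell=n$,*

$$
\inf_{\tilde\lambda_2}\ \sup_{\mathcal M_m}\ \mathbb E\int_{s_0}^R(\tilde\lambda_2-\lambda_2)^2\,ds\gtrsim n^{-2m/(2m+3)} .
$$

*In models (I) and (S), with the supremum over the pairs $(\theta,P)$ of Theorem 4,*

$$
\inf_{\tilde\theta}\ \sup_{\theta,P}\ \mathbb E\|\tilde\theta-\theta\|^2\gtrsim n^{-2m/(2m+\kappa)} .
$$

The hypotheses will be weakly interacting media. Fix $\max(2,s_0)<R_1<R_2<R$ and a smooth function $\varphi_0(s)\in[0,1]$ that equals one for $s\le R_2$ and zero for $s\ge R$. Consider Gibbs media, with overlaps allowed, for

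$$
\alpha=0,\qquad\varphi=\varepsilon\varphi_0+\delta,\qquad|\delta|\le\varepsilon\varphi_0,\qquad 0<\varepsilon\le1 . \tag{9}
$$

**Lemma 3.** *The media (9) satisfy $\rho_k\le1$ for every $k$, and $\int_0^\infty w(s)\,ds\to0$ uniformly as $\varepsilon\to0$.*

The proof is in Appendix B.

The chords of such a medium are not a Poisson process, so their information content needs a separate bound. For $a\in(0,1)$, let $E_a=\{y\in\mathbb R^2:a+|y|^2\in I\}$ and let $g(a)$ be its area. Define

$$
\mathcal R\delta(a,a',t)=\int_{E_a}\!\int_{E_{a'}}\delta\Big(a+|y|^2,\ a'+|y'|^2,\ \sqrt{t^2+|y-y'|^2}\Big)\,dy'\,dy,
$$

$$
\mathcal I(\delta)=\int_0^\infty\!\!\int_0^1\!\!\int_0^1\frac{(\mathcal R\delta)^2}{g(a)g(a')}\,da\,da'\,dt,\qquad
\bar\delta(A)=\int\delta(b,b')\,db' .
$$

**Proposition 2.** *There is a law $\mathbb Q$, depending on $\varepsilon$ but not on $\delta$, such that the law $\mathbb P_\delta$ of the data under (9) satisfies*

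$$
\mathrm{KL}(\mathbb P_\delta\|\mathbb Q)\lesssim n\big[\mathcal I(\delta)+\|\bar\delta\|_\infty^2+\varepsilon^4\big].
$$

*Proof.* It suffices to treat one probe, and we may lengthen it to make $\ell$ an integer. Let $Y_j$ consist of the chords with midpoints in $[j-1,j)$.

Fix $j$, and let $S$ be the set of all balls that would produce such a chord. Let $\Lambda$ be the cube of half-side $R+2$ about $(j,0,0)$, and let $\eta$ be the configuration centred outside $\Lambda$. Let $Y_-$ consist of those chords of $Y_1,\dots,Y_{j-1}$ whose midpoints lie in $\Lambda$. The past $(Y_1,\dots,Y_{j-1})$ is a function of $(\eta,Y_-)$, and it determines $Y_-$.

Write $\mathbb E_0$ for expectation under the Poisson law with intensity $db$. Let $H$ be the energy in $\Lambda$, including the interaction with $\eta$. Let $H^0$ be the energy in $\Lambda$ for the potential $\varepsilon\varphi_0$, with no boundary interaction. The conditional density of $Y_j$ given $(\eta,Y_-)$, relative to its Poisson law, is

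$$
f=\frac{\mathbb E_0[e^{-H}\mid\eta,Y_-,Y_j]}{\mathbb E_0[e^{-H}\mid\eta,Y_-]} .
$$

Define $f^0$ likewise from $H^0$. It depends on neither $\eta$ nor $\delta$. Let $\mathbb Q$ have these $f^0$ as its successive conditional densities. By the chain rule and convexity of relative entropy, it suffices to bound $\mathbb E\,\mathrm{KL}(f\|f^0)$ for each $j$.

Since the potentials are nonnegative, the conditional density of the balls in any set of finite measure $v$, given all other balls, is at most $e^v$. Thus $f$ and $f^0$ are bounded. So is the density of the medium in the $R$-neighbourhood of $\Lambda$. The elementary inequality

$$
f\log(f/f^0)-f+f^0\le\tfrac12\max(f,f^0)\log^2(f/f^0)
$$

then gives

$$
\mathbb E\,\mathrm{KL}(f\|f^0)\lesssim\mathbb E_0\log^2(f/f^0).
$$

For any nonnegative variable $H$, one has $0\le\log\mathbb Ee^{-H}+\mathbb EH\le\mathbb EH^2/2$. Apply this to the four conditional expectations in $f/f^0$. Both energies are at most $2\varepsilon$ times the square of a Poisson count with bounded mean. Therefore $\log(f/f^0)=-\Gamma+r$, where $\mathbb E_0r^2\lesssim\varepsilon^4$ and

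$$
\Gamma=\mathbb E_0[H-H^0\mid\eta,Y_-,Y_j]-\mathbb E_0[H-H^0\mid\eta,Y_-].
$$

Terms involving no ball of $S$ cancel in $\Gamma$, by Poisson independence. These include all interactions with $\eta$. Let $\Sigma$ be the sum of $\delta$ over pairs with at least one ball in $S$. Then

$$
\mathbb E_0\Gamma^2\le\mathbb E_0\big(\mathbb E_0[\Sigma\mid Y_-,Y_j]\big)^2.
$$

Under the Poisson law, the hidden coordinates of the observed chords are conditionally independent and uniform on the sets $E_a$. With $k(c,c')=\mathcal R\delta(a,a',|t-t'|)/(g(a)g(a'))$, we get

$$
\mathbb E_0[\Sigma\mid Y_-,Y_j]=\sum_{\{c,c'\}}k(c,c')+\sum_{c\in Y_j}\Big(\mathbb E_0[\bar\delta(A)\mid c]-\int k(c,c')g(a')\,dc'\Big).
$$

The first sum is over pairs in $Y_-\cup Y_j$ with at least one member in $Y_j$. The integral is over the window occupied by $Y_-$ and $Y_j$. The chords in that window form a Poisson process with intensity $g$ and bounded total mass. The Poisson moment formulas and the Cauchy-Schwarz inequality bound the second moment of the last display by $C[\mathcal I(\delta)+\|\bar\delta\|_\infty^2]$. □

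*Proof of Theorem 5.* Put $h=n^{-1/(2m+\kappa)}$ and $\varepsilon=c_0h^m$, with a small constant $c_0$. For $\lambda_2$ we use model (I), so that $\kappa=3$. We construct perturbations $\delta_\sigma$, indexed by $\sigma\in\{-1,1\}^J$ with $J\asymp h^{-D}$, such that

$$
\mathcal I(\delta_\sigma)+\|\bar\delta_\sigma\|_\infty^2\lesssim\varepsilon^2h^{2\beta}. \tag{10}
$$

*Model (S).* Take $\psi=\partial_3\psi_0$ with $\psi_0\in C_c^\infty((0,1)^3)$ and $0<\|\square\psi\|_\infty\le1$. Choose $J\asymp h^{-3}$ disjoint cubes $Z_j+(0,h)^3$ in a fixed compact subset of

$$
\{(A,A',u):\ a_0<A<A'<1,\ R_1^2<u<R_2^2\}.
$$

Let $v_\sigma$ be the sum of $\varepsilon h^2\sum_j\sigma_j\psi((\cdot-Z_j)/h)$ and its image under the exchange of $A$ and $A'$. Put $\delta_\sigma(A,A',s)=(\square v_\sigma)(A,A',s^2)$.

Lemma 1 gives $\mathcal R\delta_\sigma(a,a',t)=\pi^2v_\sigma(a,a',t^2)$. On the support of this function $g(a)g(a')$ is bounded below, so $\mathcal I(\delta_\sigma)\lesssim\varepsilon^2h^4$. The terms of $\square$ containing $\partial_2$ integrate to zero in $A'$, whence

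$$
\bar\delta_\sigma(A)=2\pi\iint\partial_1\partial_3v_\sigma\,\sqrt u\,du\,dA' .
$$

Since $\psi=\partial_3\psi_0$, two integrations by parts in $u$ bound this by $C\varepsilon h^2$. This proves (10) for (S).

*Model (I).* Take $\psi\in C_c^\infty(0,1)$ with $0<\|\psi'\|_\infty\le1$, and $J\asymp h^{-1}$ disjoint intervals $u_j+(0,h)$ in $(R_1^2,R_2^2)$. Put

$$
v_\sigma=\varepsilon h\sum_j\sigma_j\psi((\cdot-u_j)/h),\qquad\delta_\sigma(s)=v_\sigma'(s^2).
$$

As a function of $u=t^2$, $\mathcal R\delta_\sigma$ is obtained from $v_\sigma'$ by a Fourier multiplier. Expanding the square in the exponent and using Plancherel's theorem in $\mathbb R^2$ bounds this multiplier:

$$
\Big|\int_{E_a}\!\int_{E_{a'}}e^{i\omega|y-y'|^2}dy'\,dy\Big|\le\frac{\pi}{|\omega|}\sqrt{g(a)g(a')}.
$$

Hence $\int(\mathcal R\delta_\sigma)^2du\le\pi^2g(a)g(a')\|v_\sigma\|_2^2$. On the support, $u\ge R_1^2-4>0$, so $dt\lesssim du$ and $\mathcal I(\delta_\sigma)\lesssim\varepsilon^2h^2$. One integration by parts gives $|\bar\delta_\sigma|\lesssim\varepsilon h$. This proves (10) for (I).

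*Conclusion for $\theta$.* In both models (9) holds, and the potentials $\varphi_\sigma=\varepsilon\varphi_0+\delta_\sigma$ have $C^m$ norm $\lesssim c_0$. For small $c_0$ the parameters lie in $\Theta$. By Lemma 3, Assumption 1 holds for large $n$.

The Varshamov-Gilbert bound [23, Ch. 2] gives at least $2^{J/8}$ sign vectors at mutual Hamming distance at least $J/8$. For these, $\|\delta_\sigma-\delta_{\sigma'}\|_2^2\gtrsim\varepsilon^2$, and the supports lie in $s\ge R_1$. Since $m\ge\beta$, Proposition 2 and (10) give

$$
\mathrm{KL}(\mathbb P_{\delta_\sigma}\|\mathbb Q)\lesssim c_0^2\,nh^{2m+2\beta}\asymp c_0^2J .
$$

For small $c_0$, Fano's inequality bounds the minimax risk below by a constant multiple of $\varepsilon^2$.

*Conclusion for $\lambda_2$.* The construction for (I) and its information bound are valid for every $m\ge1$. By (6), with $\mathbf e$ a unit vector,

$$
\lambda_{2,\sigma}(s)=|I|^2e^{-\varphi_\sigma(s)}\,\mathbb E\exp\Big(-\sum_{(x,A)\in X}\big[\varphi_\sigma(|x|)+\varphi_\sigma(|x-s\mathbf e|)\big]\Big).
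$$

The potential is constant near zero, and all moments of local counts are bounded. Differentiation under the expectation gives $\|\lambda_{2,\sigma}-|I|^2\|_{C^m}\lesssim c_0$. Since $|I|<1\le L$, these media belong to $\mathcal M_m$ for small $c_0$ and large $n$.

Expanding the exponentials and using $\rho_1=1+O(\varepsilon)$, we obtain

$$
|I|^{-2}\lambda_{2,\sigma}(s)=1-\varphi_\sigma(s)-2|I|\int_{\mathbb R^3}\varphi_\sigma(|x|)\,dx+O(\varepsilon^2).
$$

It follows that

$$
\lambda_{2,\sigma}-\lambda_{2,\sigma'}=-|I|^2(\delta_\sigma-\delta_{\sigma'})+O(\varepsilon h).
$$

The squared separation on $[s_0,R]$ is again of order $\varepsilon^2$, and Fano's inequality applies as before. □

## 6. Discussion and conclusions

Theorems 1 and 2 locate the limit of unfolding for stationary isotropic media with bounded radii. A line reveals the full second-order structure, including the dependence between sizes and distances. It cannot certify the Poisson assumption, since a non-Poisson medium may have exactly Poisson chords. Nor does it determine, in general, the distribution of the distance from a fixed point to the nearest particle.

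For pairwise Gibbs media, the two visible orders suffice. By Theorem 4, chords give a fitted three-dimensional model whose relative entropy per unit volume from the true medium tends to zero at a polynomial rate. With independent short probes, this requires neither small activity nor uniqueness of the Gibbs state.

Several questions remain open. The lower bounds use overlapping balls, so the optimality of the exponent in model (H) is not established. The estimators use the smoothness $m$, and $\hat\theta$ also requires the bound $L$, the range $R$ and evaluation of the pressure. Adaptive versions, confidence bands for $\lambda_2$ and numerical performance have not been studied here.

## Appendix A: Proof of Proposition 1

The bound $\xi$ on the effect of adding a ball gives, for $\Lambda^-\subset\Lambda$,

$$
Z_{\Lambda^-}\le Z_\Lambda\le e^{\xi|\Lambda\setminus\Lambda^-|}Z_{\Lambda^-}. \tag{11}
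$$

Take for $\Lambda^-$ a regular array of cubes of side $k$ separated by gaps $R$. Its partition function factorizes. Hence, uniformly on $\Theta$ as $\Lambda$ grows,

$$
|\Lambda|^{-1}\log Z_\Lambda=(k+R)^{-3}\log Z_{[0,k]^3}+O(1/k)+o(1).
$$

So $p$ exists, and it is a uniform limit of continuous functions.

Next let $\Lambda^-$ be $\Lambda$ with a boundary layer of width $R$ removed. The partition function with outside configuration $\eta$ satisfies $Z^\eta_\Lambda\ge Z_{\Lambda^-}$. Convexity of relative entropy, (6) and (11) give

$$
\mathrm{KL}(P_\Lambda\|Q_{\Lambda,\theta})\le\mathbb E|W|+\mathbb E\log(Z_\Lambda/Z_\Lambda^\eta)=o(|\Lambda|).
$$

Moreover,

$$
\mathrm{KL}(P_\Lambda\|Q_{\Lambda,\theta'})=\mathrm{KL}(P_\Lambda\|Q_{\Lambda,\theta})+\mathbb EH_{\theta'-\theta}(X_\Lambda)+\log\frac{Z_\Lambda(\theta')}{Z_\Lambda(\theta)} .
$$

The middle term equals $|\Lambda|\,e_P(\theta'-\theta)+o(|\Lambda|)$. This proves the formula for $\mathcal E$.

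For the inequality, place at least $c|\Lambda|$ translates of $B=[0,2R+1]^3$ in $\Lambda$, so that their $R$-neighbourhoods are disjoint and contained in $\Lambda$. Condition on the balls centred in the rest of $\Lambda$. Under both $P_\Lambda$ and $Q_{\Lambda,\theta'}$, the configurations in the cubes are then independent.

The shell of width $R$ around a given cube contains no centre with $P$-probability at least $e^{-\xi(4R+1)^3}$. On that event, the two conditional laws in the cube are $Q_{B,\theta}$ and $Q_{B,\theta'}$. The chain rule gives

$$
\mathcal E(P,\theta')\gtrsim\mathrm{KL}(Q_{B,\theta}\|Q_{B,\theta'}).
$$

Bound the right side below by the squared Hellinger distance, keeping only admissible configurations with at most two balls. On these, both densities are uniformly bounded below. With $z=\log(Z_B(\theta')/Z_B(\theta))$ and $\theta'-\theta=(\Delta\alpha,\Delta\varphi)$, we obtain a constant multiple of

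$$
z^2+\int\big(z+\Delta\alpha(A)\big)^2db+\iint\big(z+\Delta\alpha(A)+\Delta\alpha(A')+\Delta\varphi(b,b')\big)^2db\,db' .
$$

By the triangle inequality, this is

$$
\gtrsim\int(\Delta\alpha)^2\,db+\iint(\Delta\varphi)^2\,db\,db'.
$$

Restricting the centre of $b$ to the central unit cube of $B$ shows that the last expression is at least $\|\theta'-\theta\|^2$. □

## Appendix B: Proof of Lemma 3

Formula (6) gives $1-C_k\varepsilon\le\rho_k\le1$, and so $w\lesssim\varepsilon$. It remains to show that $w(s)\lesssim2^{-s/R}$ once $\sup_b\int\varphi(b,b')\,db'\le1/2$. We use a simple form of the recursion of Michelen and Perkins [18].

For a bounded function $V\ge0$ of one ball, with bounded support, write $X(V)=\sum_{b\in X}V(b)$. Let $\mathbb E^V$ refer to the law of the medium tilted by $e^{-X(V)}$. This is a Gibbs law with activity $e^{-V}$, so its intensity is

$$
r_V(b)=e^{-V(b)}\,\mathbb E^Ve^{-X(\varphi(b,\cdot))}\le1 .
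$$

For another such function $V_1$, differentiation in $\tau$ gives

$$
-\log\mathbb E^Ve^{-X(V_1)}=\int_0^1\!\!\int V_1(b)\,r_{V+\tau V_1}(b)\,db\,d\tau . \tag{12}
$$

Let $d_j$ be the supremum of $|r_V(b)-r_{V'}(b)|$ over all $b$ and all $V,V'$ that agree within distance $jR$ of the centre of $b$. Then $d_0\le1$. Formula (12) with $V_1=\varphi(b,\cdot)$ gives $d_{j+1}\le d_j/2$.

For tuples $B,B'$ of at most two balls, at distance $s\ge3R$, put $V_1=\sum_{b\in B}\varphi(b,\cdot)$ and $V=\sum_{b\in B'}\varphi(b,\cdot)$. By (6) and (12),

$$
\Big|\log\frac{\rho_{2k}(B,B')}{\rho_k(B)\rho_k(B')}\Big|
=\big|\log\mathbb E^Ve^{-X(V_1)}-\log\mathbb Ee^{-X(V_1)}\big|\le d_{\lfloor s/R\rfloor-3}.
$$

All the densities are at most one, so $w(s)\lesssim2^{-s/R}$. □
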